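# Recovering PCA from Hybrid-$(\ell_{4/3},\ell_2)$ Sampling of Data Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Element-wise sampling for PCA is usually designed to approximate the data in spectral norm, which leads to $\ell_1$ sampling, $\ell_2$ sampling and their mixtures. We ask how many independently sampled elements PCA itself needs when any decoder is allowed. The answer is governed by the exponent $4/3$.

For every matrix $A$ and every $\epsilon$ at least its entrywise $\ell_4$ norm, $O(\|A\|_{4/3}^2/\epsilon^2)$ elements, sampled in proportion to $|A_{ij}|^{4/3}$, determine all singular values to within $\epsilon$ times a doubly logarithmic factor. The dimensions do not enter. If $A$ has $n$ columns, each of norm $O(\epsilon)$, then adding $n\|A\|_F^2/\epsilon^2$ samples by $\ell_2$ sampling also recovers the principal components, with polylogarithmic overhead. Columns of norm $\kappa\epsilon$ cost a further factor $\kappa^{1/3}$.

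Above the noise level, and after discarding elements of total norm $\tilde O(\epsilon)$, both bounds are optimal up to logarithms for every list of magnitudes, in the worst case over positions and signs. Every fixed mixture of exponents other than $4/3$, including hybrid-$(\ell_1,\ell_2)$ sampling with its best parameter, needs polynomially more samples on some matrices.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ hold $m$ data points in $n$ dimensions. Suppose that we see only a few of its elements, each with a probability that depends on its magnitude. Kundu, Drineas and Magdon-Ismail [KDM15] asked how these probabilities should be chosen if the goal is PCA. They mixed $\ell_1$ and $\ell_2$ sampling, and tuned the mixture to minimize a bound on $\|A-\tilde A\|_2$, where $\tilde A$ is the rescaled sample.

A small spectral error is sufficient for PCA, but it asks for much more, since it also describes the individual data points. The principal directions and their variances depend only on the spread $\|Ax\|_2$ of the data along each direction $x$. We therefore study the following problem.

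> **Problem: sampling data elements for PCA.** Given $A$ and $\epsilon>0$, sample few elements independently, and compute from them a matrix $B$ such that
> $$\big|\,\|Bx\|_2-\|Ax\|_2\,\big|\le\epsilon\quad\text{for all unit vectors }x.\tag{1}$$
> A weaker goal is to estimate every singular value of $A$ to within $\epsilon$.

Condition (1) gives the projection guarantee that [KDM15] derive from $\|A-\tilde A\|_2\le\epsilon$. We show that it can be met with polynomially fewer elements, by a distribution that lies outside the $(\ell_1,\ell_2)$ family.

### 1.1 Notation

We write $\|A\|_2$ for the spectral norm and $\|A\|_F$ for the Frobenius norm. For $r\neq2$, $\|A\|_r=(\sum_{ij}|A_{ij}|^r)^{1/r}$. The singular values of $A\ne0$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $A_k$ is its best rank-$k$ approximation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides polylogarithmic factors. Three quantities recur:

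$$K=\frac{\|A\|_F^2}{\epsilon^2},\qquad T_1=\frac{\|A\|_{4/3}^2}{\epsilon^2},\qquad T_2=T_1+\sum_{ij}\min\Big\{1,\frac{nA_{ij}^2}{\epsilon^2}\Big\}.$$

Given $n$ and $\epsilon$, they depend only on the list of magnitudes of the elements. We have $T_2\le T_1+nK$, and Hölder's inequality gives $T_1\le\sqrt{mn}\,K$.

### 1.2 Prior work

Spectral-norm sparsification began with Achlioptas and McSherry [AM07]. Their method, and those of [DZ11, KDM15], use $\tilde O(\max\{m,n\}K)$ samples. The distributions of [AKL13, BKKS21] also use row and column sums, and do better on numerically sparse matrices. Decoders other than the SVD of the sample are studied in [BJS15, XY21], with the aim of reconstructing $A_k$ itself.

Under uniform sampling, and for incoherent low-rank matrices, about $\sqrt{mn}$ samples are known to suffice for the singular vectors on the short side [MS18, CLCPC21]. The product of two independent sketches is used as a covariance estimate in [GRES16].

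Closest to our singular value estimator are [CCF21, BCN23, SM22]. They show that eigenvalues of non-symmetric matrices built from the sample can be more accurate than its singular values. In [BCN23, SM22] the threshold is set by the norm of the matrix of variances. These papers assume low rank and delocalized singular vectors, and treat the sampling distribution as given. We use their idea of asymmetry, together with the second-moment analysis of the characteristic polynomial from [BCG22].

If one may sample rows and columns and then query their intersections, a number of elements polynomial in $K$ suffices to estimate singular values [FKV04, SW25, MWW26]. That is a different form of access, and our lower bounds do not apply to it.

### 1.3 Our Contributions

We keep each element independently with probability

$$p_{ij}=\min\Big\{1,\ s_1\frac{|A_{ij}|^{4/3}}{\|A\|_{4/3}^{4/3}}+s_2\frac{A_{ij}^2}{\|A\|_F^2}\Big\}.\tag{2}$$

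The expected sample size is at most $s_1+s_2$. None of the results assumes low rank, incoherence or a spectral gap.

- **Singular values (Theorem 1).** For $\epsilon\ge\|A\|_4$, pure $\ell_{4/3}$ sampling with $O(T_1)$ samples gives all singular values to within $O(\epsilon\ln\ln(K+16))$.
- **Principal components (Theorem 2).** With $\tilde O(\kappa^{1/3}T_2)$ samples we achieve (1), where $\kappa\ge1$ is such that all column norms are at most $\kappa\epsilon$.
- **Optimality (Theorem 3).** Let $\epsilon\ge C(\|A\|_4+\|A\|_F/\sqrt n)$. For every list of magnitudes, the bounds $T_1$ and $T_2$ are necessary up to logarithms for some arrangement of the list. Here they are computed after discarding elements of total norm $\tilde O(\epsilon)$.
- **The exponent is forced (Theorem 4).** A fixed mixture of other exponents loses a polynomial factor, whatever its weights and decoder.

The optimality is for each list of magnitudes, which is all that a rule such as (2) or that of [KDM15] sees. It is not optimality for each arrangement. On some patterns, such as many diagonal blocks, the bound of [BKKS21] is smaller than ours.

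#### 1.3.1 A Motivating Example for $\ell_{4/3}$ Sampling

Lemma 4 below shows that a block of $N$ elements of magnitude $t$ can hide a component of strength $\epsilon$ until about $(Nt^{4/3})^{3/2}/\epsilon^2$ of its elements are seen. Blocks with the same $\ell_{4/3}$ mass therefore need the same number of samples.

Let $h$ be a large integer and $n=h^6$. Form $M_h$ by stacking three constant blocks, each with $n$ columns. The table gives the order of magnitude of each block's share of the sample.

| Block | Rows | Magnitude | $\ell_1$ share | $\ell_2$ share | $\ell_{4/3}$ share |
|---|---|---|---|---|---|
| top | $h^6$ | $h^{-9/2}$ | $h^{-3/2}$ | $1$ | $1/3$ |
| middle | $h^8$ | $h^{-6}$ | $h^{-1}$ | $h^{-1}$ | $1/3$ |
| bottom | $h^{12}$ | $h^{-9}$ | $1$ | $h^{-3}$ | $1/3$ |

Let the data be $M_h$ with unknown signs, and let $\epsilon$ be a small constant. Both $\ell_1$ and $\ell_2$ sampling neglect the middle block, so mixing them does not help. Our method uses $\tilde O(n^{3/2})$ samples. Every $(\ell_1,\ell_2)$ hybrid needs $\Omega(n^{5/3})$, and a spectral-norm approximation can need $\Omega(n^2)$ nonzero elements.

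## 2 Main Result

A *sketch* of $A$ is a random matrix $S$ with independent elements, where $S_{ij}=A_{ij}/p_{ij}$ with probability $p_{ij}$ and $S_{ij}=0$ otherwise. The decoder receives the sampled positions and values, and the two norms in (2).

Our estimator counts eigenvalues through a smoothed step function. Define the entire functions

$$\psi(z)=\frac{e^{-\cosh z}}{\int_{\mathbb R}e^{-\cosh x}\,dx},\qquad\phi(z)=\frac12+\int_0^z\psi,$$
$$g_t(z)=\phi(z-t)+\phi(-z-t)-2\phi(-t).$$

The function $g_t$ is even and vanishes at $0$. Put $\Lambda=C\ln\ln(K+16)$ for a large constant $C$.

**Algorithm 1: Singular values from sampled elements**

1. Draw two independent sketches $S_1,S_2$ using (2).
2. Compute the nonzero complex eigenvalues $\mu$ of $S_1^TS_2$, with multiplicity.
3. For $t\in\{\Lambda+1,\Lambda+2,\dots\}$ with $t\le\sqrt K$, compute $\tilde G(t)=\operatorname{Re}\sum_\mu g_t(\sqrt\mu/\epsilon)$.
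4. Output $\hat\sigma_j=\epsilon\cdot\max\{t:\tilde G(t)\ge j-\frac12\}$, or $\hat\sigma_j=0$ if there is no such $t$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$, $\epsilon>0$ and $\delta\in(0,1)$. Suppose that $s_2\ge0$ and*
$$s_1\ge C\delta^{-2/3}\max\{T_1,(T_1K)^{2/3}\}.$$
*Then, with probability at least $1-\delta$,*
$$|\hat\sigma_j-\sigma_j|\le(2\Lambda+1)\epsilon\quad\text{for all }j.$$
*If $\epsilon\ge\|A\|_4$, the maximum above equals $T_1$.*

The last statement follows from $\|A\|_F^2\le\|A\|_{4/3}\|A\|_4$, which gives $K^2\le T_1$. When all nonzero elements have the same magnitude, the condition $\epsilon\ge\|A\|_4$ says exactly that $T_1$ is at most their number.

Let $Q_{ij}=\operatorname{Var}S_{ij}$. The usual bounds on the spectral error of a sketch involve the largest row or column sum of $Q$. The main term in our analysis is $\|Q\|_F$ instead. By Hölder's inequality, $\sum A_{ij}^4/p_{ij}^2$ is minimized for a given $\sum p_{ij}$ by $p_{ij}\propto|A_{ij}|^{4/3}$. This is where the exponent comes from.

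### 2.1 Proof of Theorem 1

Put $\tau=\|A\|_{4/3}^{4/3}/s_1$. If $p_{ij}\in\{0,1\}$, then $Q_{ij}=0$. Otherwise $|A_{ij}|^{4/3}<\tau$, and

$$Q_{ij}\le\frac{A_{ij}^2}{p_{ij}}\le\tau|A_{ij}|^{2/3},\qquad\text{where}\qquad\sum_{ij}\big(\tau|A_{ij}|^{2/3}\big)^2=\frac{\|A\|_{4/3}^4}{s_1^2}.\tag{3}$$

Rescale so that $\epsilon=1$. By (3), $\|Q\|_F\le T_1/s_1$ and $q:=\max Q_{ij}\le\tau^{3/2}=T_1/s_1^{3/2}$. Hence

$$\Delta:=\|Q\|_F^2+qK\le c\delta,\tag{4}$$

where $c$ is as small as we wish if the constant in the theorem is large.

We first bound the variance of a random determinant.

**Lemma 1.** *Let $N$ be a real square random matrix with independent mean-zero elements of variances $V_{ab}$. Let $R$ be a fixed complex matrix of the same size. Put $P_{ab}=|R_{ab}|^2$ and $Y=e\,PV$. If $\operatorname{tr}Y\le\frac12$ and $\|Y\|_F\le\frac12$, then*
$$\mathbb E\,|\det(I-RN)-1|^2\le2\big(\operatorname{tr}Y+\|Y\|_F^2\big).$$

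*Proof.* By the Cauchy–Binet formula,
$$\det(I-RN)=\sum_{|J|=|J'|}(-1)^{|J|}\det R_{J,J'}\,\det N_{J',J}.$$
Products over different sets of elements of $N$ are orthogonal. The determinant therefore has mean $1$, and
$$\mathbb E|\det(I-RN)|^2=\sum_{|J|=|J'|}|\det R_{J,J'}|^2\operatorname{per}V_{J',J},$$
where $\operatorname{per}$ is the permanent.

Every complex $k\times k$ matrix $X$ satisfies
$$|\det X|^2\le e^k\operatorname{per}\big(|X_{ab}|^2\big).$$
To see this, assume by continuity that $X$ has no zero elements. Both sides scale alike under positive row and column scalings. By Sinkhorn's theorem [Sin64], such scalings make $(|X_{ab}|^2)$ doubly stochastic. The left side is then at most $1$ by Hadamard's inequality. A doubly stochastic matrix has permanent at least $k!/k^k\ge e^{-k}$ [Ego81, Fal81], which proves the inequality.

Next, expand $\operatorname{per}(PV)_{J,J}$ and keep only the terms whose intermediate indices are distinct. This gives
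$$\sum_{J'}\operatorname{per}P_{J,J'}\operatorname{per}V_{J',J}\le\operatorname{per}(PV)_{J,J}.$$
So the second moment is at most $\sum_J\operatorname{per}Y_{J,J}$. This sum is the total weight of all families of vertex-disjoint directed cycles, with edge weights $Y_{ab}\ge0$. It is thus at most
$$\prod_{\text{cycles}}(1+\text{weight})\le\exp\Big(\sum_{l\ge1}\frac{\operatorname{tr}Y^l}{l}\Big)\le\exp\big(\operatorname{tr}Y+\|Y\|_F^2\big).$$
The last step uses $\operatorname{tr}Y^l\le\|Y\|_F^l$ for $l\ge2$. Finally, $e^u-1\le2u$ on $[0,1]$. $\diamond$

We apply the lemma to
$$H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\tilde H=\begin{pmatrix}0&S_2\\S_1^T&0\end{pmatrix},\qquad f(z)=\frac{\det(zI-\tilde H)}{\det(zI-H)}.$$

**Lemma 2.** *If $\Delta\le10^{-3}$, then $\mathbb E\sup_{|\operatorname{Im}z|\ge1}|f(z)-1|^2\le500\,\Delta$.*

*Proof.* Let $z=x+iy$ with $|y|\ge\frac12$, and put $R=(zI-H)^{-1}$ and $N=\tilde H-H$. Then $f(z)=\det(I-RN)$. The elements of $N$ are independent, with variance matrix $V=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}$.

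The matrix $R$ is symmetric, and its off-diagonal block is $A(z^2I-A^TA)^{-1}$. Hence
$$\operatorname{tr}(PV)\le2q\sum_j\frac{\sigma_j^2}{|z^2-\sigma_j^2|^2}\le\frac{2q}{y^2}\sum_j\frac{\sigma_j^2}{|z-\sigma_j|^2}.\tag{5}$$

The $b$-th row sum and column sum of $P$ both equal $r_b=(R^*R)_{bb}$. This is an average of $|z-\lambda|^{-2}$ over the eigenvalues $\lambda$ of $H$, with weights that do not depend on $z$. In particular $r_b\le y^{-2}$. By Cauchy–Schwarz,
$$\|PV\|_F^2=\sum_{a,d}\Big(\sum_bP_{ab}V_{bd}\Big)^2\le\frac1{y^2}\sum_br_b\sum_dV_{bd}^2.\tag{6}$$

The right sides of (5) and (6) sum to at most $2\Delta/y^4\le32\Delta$, so Lemma 1 applies. Since $\int|z-\lambda|^{-2}dx=\pi/|y|$ for real $\lambda$, their integrals over $x$ sum to $2\pi\Delta/|y|^3$. Therefore
$$\mathbb E\iint_{|y|\ge1/2}|f-1|^2\,dx\,dy\le16\pi e^2\Delta.$$

The function $f$ is holomorphic off the real axis. For $|\operatorname{Im}z|\ge1$, the value $|f(z)-1|^2$ is at most its average over the disc of radius $\frac12$ about $z$. So the supremum is at most $4/\pi$ times the double integral, and $64e^2<500$. $\diamond$

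By (4) and Markov's inequality, with probability at least $1-\delta$ we have $|f-1|\le c_1$ on $|\operatorname{Im}z|\ge1$, where $c_1<\frac12$ is as small as we wish. Assume this event. Then all eigenvalues of $\tilde H$ lie in the strip $|\operatorname{Im}z|<1$.

Let $\mathcal C$ be the boundary of the rectangle $[-X,X]\times[-1,1]$. Since $f\to1$ at infinity, for large $X$ this contour encloses both spectra and $|f-1|\le c_1$ on all of it. The principal branch of $\log f$ is then holomorphic near $\mathcal C$. For real $t$, the residue theorem and integration by parts give
$$\sum_{\tilde\lambda\in\operatorname{spec}\tilde H}\phi(\tilde\lambda-t)-\sum_{\lambda\in\operatorname{spec}H}\phi(\lambda-t)=-\frac1{2\pi i}\oint_{\mathcal C}\psi(z-t)\log f(z)\,dz.$$

For $|y|\le1$ we have $|\psi(x+iy)|\le Ce^{-\cosh(x)/2}$. The right side therefore has modulus at most $Cc_1\le\frac18$, uniformly in $t$. The nonzero eigenvalues of $\tilde H$ are the numbers $\pm\sqrt\mu$, and those of $H$ are the nonzero numbers $\pm\sigma_j$. Subtracting $\phi(-t)$ from each of the $m+n$ terms of both sums, we obtain
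$$\Big|\tilde G(t)-\sum_jg_t(\sigma_j)\Big|\le\frac18.\tag{7}$$

On the real line, $\phi$ increases from $0$ to $1$ and $\phi(x)+\phi(-x)=1$. For $x\le0$, both $\phi(x)$ and $|\phi''(x)|$ are at most $Ce^{-\cosh(x)/2}$. By the choice of $\Lambda$, both are at most $\xi=1/(24(K+1))$ for $x\le-\Lambda$.

We claim that, for $t\ge\Lambda+1$ and $\sigma\ge0$,
$$\mathbf 1\{\sigma\ge t+\Lambda\}-3\xi\sigma^2\le g_t(\sigma)\le\mathbf 1\{\sigma>t-\Lambda\}+3\xi\sigma^2.$$
If $\sigma\le1$, then $g_t(\sigma)$ is a second difference of $\phi$, so $|g_t(\sigma)|\le\xi\sigma^2$. If $\sigma>1$, then $\phi(\sigma-t)$ lies between the two indicators up to an error $\xi$, and the other terms of $g_t$ sum to a number in $[-2\xi,0]$. This proves the claim.

Summing over the singular values and using (7),
$$\#\{j:\sigma_j\ge t+\Lambda\}-\tfrac14\le\tilde G(t)\le\#\{j:\sigma_j>t-\Lambda\}+\tfrac14.$$
The upper bound gives $\hat\sigma_j\le\sigma_j+\Lambda$. If $\sigma_j\ge2\Lambda+1$, the lower bound at the largest grid point $t\le\sigma_j-\Lambda$ gives $\hat\sigma_j\ge\sigma_j-\Lambda-1$. Otherwise $\hat\sigma_j\ge0>\sigma_j-2\Lambda-1$. This proves Theorem 1. $\diamond$

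## 3 One-pass Hybrid-$(\ell_{4/3},\ell_2)$ Sampling

Given $s_1$ and $s_2$, a sketch can be drawn in one pass over the elements, in any order, by the method of [AM07]. Maintain the running sums of $|A_{ij}|^{4/3}$ and $A_{ij}^2$. Give each arriving nonzero element an independent uniform label in $[0,1]$. Keep the element for as long as its label is at most the value of (2) computed from the running sums.

These values only decrease, so the final sample has exactly the distribution (2). At any fixed time, the expected number of stored elements is at most $s_1+s_2$. Several independent sketches can be drawn in the same pass.

## 4 Approximation of PCA

For directions we need an estimate of $A^TA$ in operator norm. The product $S_1^TS_2$ provides one when all elements have similar magnitudes. In general, products of a large and a small element of the same row can add too much variance. We reduce this variance by first projecting each magnitude level onto its own principal subspace.

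Let $L=\lceil\log_2(m+n)\rceil$, $\epsilon_0=\epsilon/(C_2L^2)$ and $\eta=C_1L\epsilon_0$, for constants $C_1,C_2\ge1$ fixed in the proof. For $1\le l\le L$, put $t_l=2^{-l}\epsilon_0$. *Level $l$* consists of the elements with
$$p_{ij}<1,\qquad t_l<|A_{ij}|\le2t_l,\qquad|A_{ij}|/p_{ij}\le\epsilon_0.$$
Level $0$ consists of the elements with $p_{ij}=1$. A superscript $(l)$ denotes restriction to level $l$. The decoder can tell the level of each sampled element, and it sees all of $A^{(0)}$.

**Algorithm 2: PCA from sampled elements**

1. Draw four independent sketches $S_1,\dots,S_4$ using (2).
2. For $1\le l\le L$, take the symmetric part of $(S_1^{(l)})^TS_2^{(l)}$. Let $P_l$ be the orthogonal projection onto its eigenvectors with eigenvalue above $6\eta^2$.
3. For $a=3,4$, set $S_a'=A^{(0)}+\sum_{l\ge1}S_a^{(l)}P_l$.
4. Let $\hat\Sigma$ be the symmetric part of $(S_3')^TS_4'$. Output the square root $B$ of the positive part of $\hat\Sigma$.

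**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ and $\epsilon>0$, and let $\kappa\ge1$ be such that every column of $A$ has norm at most $\kappa\epsilon$. Suppose that*
$$s_1\ge CL^5\kappa^{1/3}T_1,\qquad s_2\ge CL^5nK.$$
*Then $B$ satisfies (1) with probability at least $1-(m+n)^{-5}$. On that event, for every $k$, the top $k$ eigenvectors $\tilde V_k$ of $B$ satisfy*
$$\|A-A\tilde V_k\tilde V_k^T\|_2\le\|A-A_k\|_2+2\epsilon,$$
$$\|A-A\tilde V_k\tilde V_k^T\|_F^2\le\|A-A_k\|_F^2+4\epsilon\sum_{j\le k}\sigma_j.$$
*The factor $\kappa^{1/3}$ can be omitted if also $s_2\ge CL^5\sqrt{mn}\,K$.*

With the smallest allowed $s_1$ and $s_2$, the expected sample size is $O(L^5\kappa^{1/3}T_2)$. For relative accuracy $\epsilon=\gamma\|A\|_2$ with $\gamma\le1$, one may always take $\kappa=1/\gamma$. Since $\sum_{j\le k}\sigma_j\le\|A_k\|_F^2/\sigma_k$, the Frobenius bound implies the first inequality of [KDM15, Theorem 3], with $\epsilon$ in place of $\|A-\tilde A\|_2$.

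### 4.1 Proof of Theorem 2

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $Z_i$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_i\|_2\le R$. If $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ both have norm at most $v$, then
$$\mathbb P\Big[\big\|\sum Z_i\big\|_2\ge t\Big]\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Rt/3}\Big).$$

**Lemma 3.** *Let $N,N'$ be independent $m\times n$ matrices with independent mean-zero elements bounded by $1$, whose variances $Q_{ij},Q'_{ij}$ are at most $1/n$. Let $U$ be a fixed matrix with $m$ rows and at most $n$ orthonormal columns. Let $P,P'$ be fixed orthogonal projections on $\mathbb R^n$, and suppose that for every $j$*
$$\sum_{i,j'}Q_{ij}Q'_{ij'}P'_{j'j'}\le4,\qquad\sum_{i,j'}Q'_{ij}Q_{ij'}P_{j'j'}\le4.\tag{8}$$
*Then each of the bounds*
$$\|U^TN\|_2\le CL,\qquad\|PN^TN'P'\|_2\le CL^2$$
*fails with probability at most $(m+n)^{-10}$. The first bound does not need (8).*

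*Proof.* Write $U^TN=\sum_{ij}N_{ij}U^Te_ie_j^T$. The summands have norm at most $1$. Both variance matrices are at most $I$, because $Q_{ij}\le1/n$ and $\|U\|_F^2\le n$. Bernstein's inequality gives the first bound.

For the second, write the matrix as $\sum_iZ_i$ with $Z_i=PN_{(i)}^TN'_{(i)}P'$, where $N_{(i)}$ is the $i$-th row. The $Z_i$ are independent and have mean zero. We have
$$\sum_i\mathbb EZ_iZ_i^T=\sum_i\Big(\sum_{j'}Q'_{ij'}P'_{j'j'}\Big)P\operatorname{diag}(Q_{(i)})P,$$
which has norm at most $4$ by (8). The same holds for $\sum_i\mathbb EZ_i^TZ_i$.

The quantity $\|N_{(i)}\|_2^2$ is a sum of independent variables in $[0,1]$ with total mean at most $1$, so $\mathbb E\exp\|N_{(i)}\|_2^2\le e^{e-1}<6$. Since $\|Z_i\|_2\le\frac12(\|N_{(i)}\|_2^2+\|N'_{(i)}\|_2^2)$, also $\mathbb E\exp\|Z_i\|_2\le6$.

Replace $Z_i$ by $0$ whenever its norm exceeds $R=CL$. This changes the sum with probability at most $6me^{-R}$, and moves its mean by at most $6mRe^{-R}\le1$. Neither this truncation nor recentering increases the variance matrices. Bernstein's inequality now gives the bound $C(\sqrt L+RL)$. $\diamond$

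Rescale so that $\epsilon_0=1$. Let $\kappa_0$ be the maximum of $1$ and the column norms of $A$, so that $\kappa_0\le C_2L^2\kappa$. If the constant in the theorem is large enough in terms of $C_2$, the hypotheses give
$$s_1\ge\kappa_0^{1/3}\|A\|_{4/3}^2,\qquad s_2\ge n\|A\|_F^2.\tag{9}$$
Using only (9), we show that the error in (1) is at most $CL^2$. We then take $C_2$ to be this constant.

**Discarded elements.** If $0<p_{ij}<1$, then $A_{ij}^2\le A_{ij}^2/p_{ij}\le1/n$. A nonzero element in no level therefore has $|A_{ij}|\le2^{-L}$ or $|A_{ij}|/p_{ij}>1$. Those of the first kind have Frobenius norm at most $2^{-L}\sqrt{mn}\le1$. Those of the second kind satisfy $A_{ij}^2\le(A_{ij}^2/p_{ij})^2$, so by (3) and (9) they too have Frobenius norm at most $1$.

For $l\ge1$, the noise $N_a^{(l)}=S_a^{(l)}-A^{(l)}$ has elements bounded by $1$. Their variances are at most $\min\{1/n,q_l\}$, where $q_l=\tau(2t_l)^{2/3}$. If level $l$ has $n_l$ elements, then (3) and (9) give
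$$q_l^2n_l\le2^{4/3}\kappa_0^{-2/3}\le3\kappa_0^{-2/3}.\tag{10}$$

**The projections.** Apply Lemma 3 to $N_1^{(l)}$ and $N_2^{(l)}$, with $P=P'=I$ and with $U$ a basis of the column space of $A^{(l)}$. The sums in (8) are at most $q_l^2n_l\le3$. For a suitable $C_1$ and all unit $x$, we get
$$\big|\langle S_1^{(l)}x,S_2^{(l)}x\rangle-\|A^{(l)}x\|_2^2\big|\le2\eta\|A^{(l)}x\|_2+\eta^2\le\tfrac12\|A^{(l)}x\|_2^2+3\eta^2.$$
Thus $\|A^{(l)}x\|_2^2\le18\eta^2$ for unit $x$ in the kernel of $P_l$, and $\|A^{(l)}x\|_2^2\ge2\eta^2$ for unit $x$ in its range. Put $A'=A^{(0)}+\sum_{l\ge1}A^{(l)}P_l$. Then
$$\|A-A'\|_2\le2+5\eta L,\qquad\operatorname{rank}P_l\le\frac{\|A^{(l)}\|_F^2}{2\eta^2}\le2n_lt_l^2.\tag{11}$$

**Products of two levels.** Condition on $S_1$ and $S_2$, and fix levels $l,k\ge1$. A column contains at most $\kappa_0^2/t_l^2$ elements of level $l$. Hence, for every $j$,
$$\sum_{i,j'}Q^{(l)}_{ij}Q^{(k)}_{ij'}(P_k)_{j'j'}\le q_lq_k\min\Big\{n_k,\ \frac{\kappa_0^2}{t_l^2}\operatorname{rank}P_k\Big\}.$$
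Use (11) and $\min\{X,Y\}\le X^{2/3}Y^{1/3}$. Since $q_l/q_k=(t_l/t_k)^{2/3}$, the right side is at most
$$q_lq_kn_k\Big(\frac{2\kappa_0^2t_k^2}{t_l^2}\Big)^{1/3}=q_k^2n_k(2\kappa_0^2)^{1/3}\le4,$$
by (10). So (8) holds for $N_3^{(l)},N_4^{(k)},P_l,P_k$, for every pair of levels.

Under the alternative hypothesis in the last sentence of the theorem, (9) and (10) hold with $1$ in place of $\kappa_0$. All variances are then at most $1/\sqrt{mn}$, and (8) is immediate.

**The output.** Apply Lemma 3 to all pairs of levels, with $U$ a basis of the column space of $A'$, and sum. For some $\zeta=CL^2$ and all unit $x$,
$$\big|x^T\hat\Sigma x-\|A'x\|_2^2\big|\le2\zeta\|A'x\|_2+\zeta^2.$$
In total we have used at most $6L^2$ events from Lemma 3, which gives the stated probability.

With $w=\|A'x\|_2$, the last display reads
$$(w-\zeta)^2-2\zeta^2\le x^T\hat\Sigma x\le(w+\zeta)^2.$$
In particular $\hat\Sigma\succeq-2\zeta^2I$, so $\hat\Sigma\preceq B^2\preceq\hat\Sigma+2\zeta^2I$. It follows that $|\|Bx\|_2-w|\le3\zeta$. Together with (11), this proves (1).

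By the Courant–Fischer theorem, (1) gives $|\sigma_j(B)-\sigma_j|\le\epsilon$. A unit $x$ orthogonal to $\tilde V_k$ therefore has $\|Ax\|_2\le\sigma_{k+1}+2\epsilon$, which is the spectral bound. Likewise $\sigma_j(A\tilde V_k)\ge\sigma_j-2\epsilon$ for $j\le k$, so $\sigma_j^2-\sigma_j(A\tilde V_k)^2\le4\epsilon\sigma_j$. Summing over $j$ gives the Frobenius bound. $\diamond$

## 5 Optimality

Fix a nonnegative matrix $M$. A *scheme* for $M$ reveals each element of $A$ independently, with probabilities that may depend on $M$ in any way. Its decoder knows $M$, may be randomized, and has unlimited computing power. It must succeed with probability at least $3/4$ for every $A$ with $|A_{ij}|=M_{ij}$. We consider two tasks.

- **Task 1.** Estimate $\sigma_1$ to within $\epsilon$.
- **Task 2.** Find a unit vector $x$ with $\|Ax\|_2\ge\sigma_1-\epsilon$.

This model covers the use of several independent sketches. It also covers $s$ draws with replacement, as in [KDM15], with success probability $0.9$. Indeed, a Poisson number of draws with mean $Cs$ reveals the elements independently, and includes at least $s$ draws with probability $0.99$.

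**Theorem 3.** *Let $w$ be any list of $N$ positive numbers, let $L_0=\lceil\log_22N\rceil$, and let $\epsilon\ge C(\|w\|_4+\|w\|_2/\sqrt n)$. There is a sublist $w'$, obtained by deleting entries of total Euclidean norm $O(\epsilon\sqrt{L_0})$, with the following property. For each $i\in\{1,2\}$, the list $w$ can be arranged, together with zeros, into a matrix with $n$ columns of norm at most $\epsilon$, for which every scheme for Task $i$ reveals at least*
$$c\,T_i(w')/L_0^{3/2}$$
*elements in expectation.*

Conversely, discard the elements outside $w'$ and apply Theorems 1 and 2. Then $O(T_1(w'))$ samples solve Task 1 for every arrangement, and $\tilde O(T_2(w'))$ samples solve Task 2 for every arrangement with column norms $O(\epsilon)$. In both cases the error is $O(\epsilon\sqrt{L_0})$. The bounds thus match up to logarithmic factors in sample size and accuracy.

**Theorem 4.** *There is an absolute constant $\epsilon>0$ such that the following hold for the matrix $M_h$ of Section 1.3.1, for all large $h$.*

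1. *Algorithms 1 and 2 solve Tasks 1 and 2 with $\tilde O(n^{3/2})$ samples.*
2. *Let $0<\gamma\le1$. Consider a scheme with $p_{ij}=\min\{1,\sum_r\alpha_r|A_{ij}|^r\}$, where the finitely many weights $\alpha_r\ge0$ are arbitrary and no exponent lies in $(\frac{4-\gamma}3,\frac{4+2\gamma}3)$. For either task it needs $\Omega(n^{3/2+\gamma/6})$ samples, even if it may discard the elements below a threshold. In particular, every $(\ell_1,\ell_2)$ hybrid needs $\Omega(n^{5/3})$.*
3. *Every matrix within spectral distance $\epsilon$ of $M_h$ has at least $n^2/2$ nonzero elements.*

### 5.1 A Lower Bound for One Block

We use the standard second-moment method for planted rank-one signals; see [BMVVX18].

**Lemma 4.** *There is a constant $C_0\ge10^4$ with the following property. Let $M$ contain an $a\times b$ submatrix, called the block, with elements in $[t,2t]$, where*
$$k:=abt^2/\epsilon^2\ge C_0,\qquad(a+b)t^2\le\epsilon^2/C_0.$$
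*Suppose that the elements outside the block can be signed so that they form a matrix of spectral norm at most $\epsilon$. Let $s$ be the expected number of elements of the block that a scheme reveals. Then Task 1 requires $s\ge ck\sqrt{ab}$, and Task 2 requires $s\ge ck\max\{\sqrt{ab},b\}$.*

*Proof.* The hypotheses imply $b\ge C_0^2\ge10^8$. Fix the signs outside the block as allowed. Let $G$ be the $0/1$ matrix marking the elements of the block with $p_{ij}\le2s/(ab)$. At least half of them are marked. Put $\theta=100\epsilon/\sqrt{ab}\le t$.

Under $\mathbb P_0$, the signs in the block are independent and uniform. For $u\in\{\pm1\}^a$ and $v\in\{\pm1\}^b$, under $\mathbb P_{u,v}$ they are independent with
$$\mathbb EA_{ij}=\Theta_{ij}:=\theta G_{ij}u_iv_j.$$
Let $\mathbb P_1$ be the average of $\mathbb P_{u,v}$ over uniform $u,v$.

A matrix of size $a\times b$ with independent mean-zero elements bounded by $4t$ has expected norm at most $Ct\sqrt{a+b}$ [Ver18, Section 4.4]. For large $C_0$, the block is therefore within $\epsilon$ of its mean with probability $0.99$, under $\mathbb P_0$ and under each $\mathbb P_{u,v}$.

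On that event, $\sigma_1\le2\epsilon$ under $\mathbb P_0$. Under $\mathbb P_1$ we have $\|\Theta\|_2\ge50\epsilon$, so $\sigma_1\ge48\epsilon$, and a correct answer to Task 2 has $\|\Theta x\|_2\ge45\epsilon$. Two consequences follow.

- A scheme for Task 1 forces the total variation distance between the observations under $\mathbb P_0$ and $\mathbb P_1$ to be at least $0.48$.
- A scheme for Task 2 forces $\mathbb E_1\|\Theta x\|_2^2\ge0.74\cdot45^2\epsilon^2>1000\epsilon^2$.

Include the decoder's random seed in the observation, and let $\mathcal L_{u,v}$ be the likelihood ratio of the observation under $\mathbb P_{u,v}$ relative to $\mathbb P_0$. Each revealed element of the block contributes a factor $1+\Theta_{ij}A_{ij}/M_{ij}^2$. Hence
$$\mathbb E_0\,\mathcal L_{u,v}\mathcal L_{u',v'}=\prod_{ij}(1+\rho_{ij}u_iu_i'v_jv_j'),\qquad\rho_{ij}=\frac{p_{ij}G_{ij}\theta^2}{M_{ij}^2}\le\rho:=\frac{2\cdot10^4s}{abk}.$$

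*Case 1: $\rho\sqrt{ab}\le10^{-4}$.* Every monomial in independent uniform signs has nonnegative mean. Also, the moments of a sum of such signs are at most those of a Gaussian of the same variance. For $r\in\{0,2\}$ this gives
$$\mathbb E\Big[\Big(\sum_jv_j\Big)^r\prod_{ij}(1+\rho_{ij}u_iv_j)\Big]\le\mathbb E\Big[\Big(\sum_jv_j\Big)^re^{\rho\sum_iu_i\sum_jv_j}\Big]\le\frac{b^{r/2}}{(1-\rho^2ab)^{(r+1)/2}}.$$

With $r=0$, the $\chi^2$ divergence between the two laws of the observation is below $10^{-8}$. This rules out Task 1.

With $r=2$, the matrix $\Gamma=\mathbb E_{u,v}[\mathcal L_{u,v}vv^T]$ satisfies $\mathbb E_0\|\Gamma\|_F^2\le2b$. The elements of $G^TG$ lie in $[0,a]$, so
$$\mathbb E_1\|\Theta x\|_2^2=\theta^2\,\mathbb E_0\sum_{j,j'}(G^TG)_{jj'}x_jx_{j'}\Gamma_{jj'}\le\theta^2a\sqrt{2b}<2\epsilon^2.$$
This rules out Task 2.

*Case 2: $\rho a\le10^{-4}$.* Given $u$ and the observation, the $v_j$ are independent. Their means are $\mu_j=(\mathcal L_+-\mathcal L_-)/(\mathcal L_++\mathcal L_-)$, where $\mathcal L_\pm$ are the likelihood ratios of column $j$ for $v_j=\pm1$. Since $\mathbb E_0(\mathcal L_\pm-1)^2\le e^{\rho a}-1$,
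$$\mathbb E_1\mu_j^2\le\mathbb E_1|\mu_j|=\tfrac12\mathbb E_0|\mathcal L_+-\mathcal L_-|\le\sqrt{e^{\rho a}-1}\le0.011.$$
Therefore
$$\mathbb E_1\|\Theta x\|_2^2\le\theta^2a\,\mathbb E_1\Big[1+\Big(\sum_j|x_j\mu_j|\Big)^2\Big]\le\theta^2a(1+0.011b)<120\epsilon^2,$$
which rules out Task 2.

So both tasks need $\rho\sqrt{ab}>10^{-4}$, and Task 2 also needs $\rho a>10^{-4}$. These are the stated bounds. $\diamond$

### 5.2 Proof of Theorem 3

All entries of $w$ are less than $\epsilon$. Group them into levels $[t,2t)$ with $t=2^{-l}\epsilon$ and $1\le l\le L_0$. Call a level with $n_l$ entries *rich* if $n_lt^2\ge2C_0\epsilon^2$, and let $w'$ be the union of the rich levels. The other entries have squared norm at most $(1+8C_0L_0)\epsilon^2$.

Fix a rich level, and put
$$b=\min\Big\{n,\Big\lfloor\frac{\epsilon^2}{2C_0t^2}\Big\rfloor\Big\},\qquad a=\Big\lfloor\frac{n_l}b\Big\rfloor.$$
Since $t\le\|w\|_4\le\epsilon/C$, we have $b\ge\min\{n,\epsilon^2/(4C_0t^2)\}$. Since $b\le n_l$, we have $ab\ge n_l/2$. The hypothesis on $\epsilon$ gives
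$$at^2\le\max\Big\{\frac{\|w\|_2^2}n,\ \frac{4C_0\|w\|_4^4}{\epsilon^2}\Big\}\le\frac{\epsilon^2}{2C_0}.$$

Fill an $a\times b$ block with entries of this level. Give each remaining entry of $w$ a new row of its own, and put it in the column whose squared norm outside the block is currently smallest. The part outside the block then has orthogonal columns of squared norm at most $\|w\|_2^2/n+\|w\|_\infty^2\le\epsilon^2/4$. So Lemma 4 applies, and every column of the whole matrix has norm at most $\epsilon$.

Write $w^{(l)}$ for the entries of the level. Then
$$k\sqrt{ab}\ge c\,T_1(w^{(l)}),\qquad kb\ge c\,n_l\min\{1,nt^2/\epsilon^2\}.$$
Hence Task $i$ needs $c\,T_i(w^{(l)})$ samples. Finally, $T_i(w')\le2L_0^{3/2}\max_lT_i(w^{(l)})$, where the maximum is over rich levels, and we choose the maximizing level. If no level is rich, the bound is zero and we place all entries in rows of their own. $\diamond$

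### 5.3 Proof of Theorem 4

Take $\epsilon=C_0^{-1/2}$.

For part 1, each block has $\sum|A_{ij}|^{4/3}=h^6$, and $\|A\|_F^2\le3h^3$. So $T_1$ and $nK$ are $O(h^9)=O(n^{3/2})$. Both $\|A\|_4$ and the column norms tend to $0$. Now apply Theorem 1 with accuracy $\epsilon/(C\ln\ln n)$, and Theorem 2 with accuracy $\epsilon/2$.

For part 2, random signs give each block norm $O(h^{-3/2})$. So Lemma 4 applies to each of the three blocks, and each must receive $\Omega(h^9)$ samples. In particular, no block may be discarded.

The sums of $|A_{ij}|^r$ over the top, middle and bottom blocks are
$$h^{12-9r/2},\qquad h^{14-6r},\qquad h^{18-9r}.$$
If $r\ge\frac{4+2\gamma}3$, the first is at least $h^\gamma$ times the second. If $r\le\frac{4-\gamma}3$, the third is at least $h^\gamma$ times the second. The quantity $\sum_r\alpha_r|A_{ij}|^r$ sums to $\Omega(h^9)$ over the middle block, so it sums to $\Omega(h^{9+\gamma})$ over one of the other two. That block is constant and has at least $h^{12}$ elements. It therefore receives $\Omega(h^{9+\gamma})$ samples even after the probabilities are capped at $1$. The $(\ell_1,\ell_2)$ hybrids are covered by $\gamma=1$.

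For part 3, a matrix with fewer than $h^{12}/2$ nonzero elements vanishes on more than half of the rows of the bottom block. Those rows of $M_h$ have spectral norm greater than $1/\sqrt2>\epsilon$. $\diamond$

### 5.4 Conclusion

Kundu, Drineas and Magdon-Ismail argued that sampling for PCA should lie between $\ell_1$ and $\ell_2$. Our results support this, and show that the intermediate exponent $4/3$ cannot be replaced by a mixture of the two ends. We leave open the exact logarithmic factors, the dependence on $\kappa$, the range of $\epsilon$ below that of Theorem 3, and the best distribution when the positions of the magnitudes are also used.
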